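\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,bm,bbm,booktabs,fullpage}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\wh{\widehat}\def\wt{\widetilde}\def\T{\top}
\def\eps{\varepsilon}\def\beps{\bm\varepsilon}\def\Dt{\Delta}
\def\sw{\Sigma_W}\def\szy{\Sigma_{Z|Y}}\def\tr{{\rm tr}}
\def\bX{\mathbf X}\def\bZ{\mathbf Z}\def\bW{\mathbf W}\def\by{\mathbf y}
\def\bG{\mathbf G}\def\bN{\mathbf N}\def\bE{\mathbf E}\def\bI{\mathbf I}
\def\bv{\mathbf v}\def\bs{\mathbf s}\def\be{\mathbf e}\def\bw{\mathbf w}
\def\one{\mathbf 1}\def\ind{\mathbbm 1}
\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cR{\mathcal R}\def\cM{\mathcal M}

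\title{The Exact Price of Interpolation in High-Dimensional Gaussian Latent Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a hyperplane that separates the training data can classify, when the features are noisy high-dimensional images of a low-dimensional Gaussian mixture. We apply the minimum-norm interpolator to labels that are re-encoded, observation by observation, by a quadratic program. The resulting classifier has zero training error and uses no hold-out sample. Its excess risk bound has an explicit leading constant and is free of the logarithms, the condition number and the shrinkage bias in the bound of Bing and Wegkamp (2024). Under isotropic Gaussian noise, and whenever the rate is slower than $1/n$, a local minimax lower bound shows that no interpolating linear classifier has a smaller constant. This identifies the cost of requiring zero training error.
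\end{abstract}
{\em Keywords:} High-dimensional classification, latent factor model, benign overfitting, label encoding, local minimax risk, sharp constant.

\section{Introduction}

Let $\bX$ be an $n\times p$ matrix of training features with $p\gg n$, and let $\by\in\{0,1\}^n$ contain their labels. In this regime many hyperplanes separate the training sample, even if the two class distributions overlap. We say that a classifier \emph{interpolates} if it makes no training error. The best studied separating direction is the minimum-norm interpolator $\bX^+\by$, also called the generalized least squares (GLS) estimator. Conditions under which it predicts well are known in regression \citep{BLLT,BSW,TB}. For classification by this direction or by the maximum margin direction, see \citet{CL,Mut21,MNS,TCFB}.

Our starting point is the work of \citet{BW24}. In their model, $X=AZ+W$, where $Z\in\RR^K$ is a mixture of two Gaussians and $W$ is noise. Write $r$ for the effective rank of the noise covariance, $\xi$ for the signal-to-noise ratio of the weakest factor, and $\kappa$ for the condition number of the signal. They combine $\bX^+\by$ with an intercept computed from a hold-out sample. Their main result, Theorem 12 in the numbering of the arXiv version, bounds the excess risk of this rule by a multiple of
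\begin{equation}\label{eq_old}
\left\{\frac{K\log n}{n}\Big(1+\frac{\kappa^2n^2}{r^2}\Big)+\frac nr+\frac{\kappa r^2}{n^2\xi^2}+\frac{\kappa^2}{\xi}\right\}\log n,
\quad\text{if}\quad K\log n\ll n\ll r,\quad \xi\gg\frac{\kappa r}{n}.
\end{equation}
When $\kappa\asymp1$ and both $r$ and $\xi$ are large enough, this matches the minimax rate of \citet{BW23} up to logarithmic factors. Two questions remain.

First, it is not known which parts of \eqref{eq_old} are caused by interpolation, and which by the choice of interpolator or by its analysis. A term of order $n/p$ is unavoidable in regression \citep{Mut20}, and \citet{Wu,BLR} prove lower bounds for all separating hyperplanes in logistic and Gaussian mixture models. For isotropic mixtures with $p\asymp n$, \citet{CE} describe the range of errors of separating hyperplanes. Such statements include hyperplanes that could only be found with knowledge of the distribution, so they do not identify the best risk that an estimator can reach.

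Second, zero training error constrains only the signs of the fitted scores, whereas GLS prescribes their values. \citet{BW24} noticed that the two numbers used to encode the classes affect whether their rule interpolates. One may go further and give every observation its own numerical label. This freedom is absent in regression, where optimal interpolators are studied by \citet{OR}.

\subsection{Our contributions}

We settle both questions by finding the best encoding. Our classifier is
\begin{equation}\label{def_g}
\wh g(x)=\ind\{x^\T\wh\theta+\wh\beta_0>0\},\qquad \wh\theta=\bX^+\wh\bv,
\end{equation}
where $\wh\bv\in\RR^n$ solves a quadratic program, and both $\wh\bv$ and $\wh\beta_0$ are computed from the training sample.

Theorem \ref{thm_upper} shows that $\wh g$ interpolates with probability $1-O(1/n)$ and has excess risk at most $(1+o(1))\cM_n+O(1/n)$. The quantity $\cM_n$ is given explicitly in \eqref{def_M}, and the theorem implies the rate
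\begin{equation}\label{eq_new}
\frac Kn+\frac nr+\frac{r}{n\xi^2},
\quad\text{if}\quad K\ll n\ll r,\quad \xi\gg\sqrt{\frac rn}.
\end{equation}
Compared with \eqref{eq_old}, the logarithms and the condition number are gone, and the term $r^2/(n\xi)^2$ has been multiplied by $n/r$.

Theorem \ref{thm_minimax} shows that $\cM_n$ cannot be improved, not even in its constant. If the noise is isotropic Gaussian and $n\cM_n\to\infty$, the local minimax excess risk over interpolating linear classifiers is $(1+o(1))\cM_n$. This holds for unequal class probabilities, growing $K$ and arbitrary $\kappa$. Without the interpolation requirement, exactly one term of $\cM_n$ disappears.

Proposition \ref{prop_gls} returns to the GLS rule. It removes $\kappa$ and the logarithms from \eqref{eq_old} for that rule as well, and shows that every fixed two-valued encoding has a suboptimal constant. For the mixture in the simulations of \citet{BW24}, the coefficient of $n/p$ for their rule is more than $200$ times the optimal one.

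Two ingredients come from earlier work. The view of $\bX^+$ as ridge regression on the leading directions is that of \citet{BLLT,TB}. Correcting the leading sample eigenvalues by the mean of the others is due to \citet{YA}, and was used in principal component regression by \citet{DF,Zhao}. In particular, the non-interpolating direction $\bX^+\bv^0$ in Section \ref{sec_method} is the estimator of \citet{Zhao}, who bounds its risk up to constants in Gaussian regression with bounded $\kappa$. To our knowledge, the encoding, the sharp risk bound and the matching lower bound are new.

Section \ref{sec_background} describes the model and Section \ref{sec_method} constructs the classifier. The risk bounds are in Section \ref{sec_rates}, and Section \ref{sec_num} evaluates them in an example. Sections \ref{sec_proofs} and \ref{sec_aux} contain the longer proofs and the auxiliary lemmas.

\subsection{Notation}

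The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|v\|_Q^2=v^\T Qv$. For a matrix $M$, we let $\|M\|_F$ be its Frobenius norm, $M^+$ its Moore--Penrose inverse and $P_M$ the projection onto its column space. We put $x_\pm=\max(\pm x,0)$, entrywise for vectors, and use $\circ$ for the entrywise product. The vector of ones is $\one$ and the standard normal density is $\varphi$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants in assumptions (ii) and (iii) below. We write $a_n\ll b_n$ for $a_n=o(b_n)$. Under asymptotic assumptions, all claims are for sufficiently large $n$.

\section{Background}\label{sec_background}

We observe $n$ independent copies of $(X,Y)\in\RR^p\times\{0,1\}$, where
\begin{equation}\label{model}
X=AZ+W .
\end{equation}
The dimensions and parameters may vary with $n$, subject to the following standing assumptions.
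\begin{itemize}
\item[(i)] The $p\times K$ matrix $A$ has rank $K$, $\EE[Z]=0$, and $W$ is independent of $(Z,Y)$.
\item[(ii)] $Z\mid Y=k\sim N_K(\alpha_k,\szy)$ with $\szy$ positive definite. The probabilities $\pi_k=\PP\{Y=k\}$ are fixed in $(0,1)$, and $\Dt=\|\alpha_1-\alpha_0\|_{\szy^{-1}}$ is bounded away from $0$ and $\infty$.
\item[(iii)] $W=\sw^{1/2}V$ with $\sw\neq0$. The entries of $V$ are independent, centered and of unit variance, and $\EE\exp(tV_j)\le\exp(\sigma^2t^2/2)$ for all $t$ and a fixed $\sigma$.
\end{itemize}

\begin{remark}
This is the setting of \citet[Theorem 12]{BW24}, except that we state the independence of the entries of $V$. Their proof uses it through the Hanson--Wright inequality. Some such condition is needed for interpolation: if $V$ vanishes with probability $1/2$, then about half of the sample lies in a $K$-dimensional subspace in which the classes overlap.
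\end{remark}

A linear change of $Z$ can be absorbed in $A$, so we assume $\EE[ZZ^\T]=\bI_K$. Let $\Lambda=A^\T A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and set
\[
r=\tr(\sw)/\|\sw\|,\qquad \xi=\lambda_K/\|\sw\|,\qquad \kappa=\lambda_1/\lambda_K .
\]
Define $S=2Y-1$, $\beta=\EE[ZY]$ and $\eps=Y-\pi_1-Z^\T\beta$, so that $\EE[\eps]=0$ and $\EE[Z\eps]=0$. The normalization gives $\alpha_1=\beta/\pi_1$, $\alpha_0=-\beta/\pi_0$ and $\szy=\bI_K-\beta\beta^\T/(\pi_0\pi_1)$. Consequently
\[
\nu:=\EE[\eps^2]=\pi_0\pi_1-\|\beta\|^2=\frac{\pi_0\pi_1}{1+\pi_0\pi_1\Dt^2}\asymp1,\qquad \|\beta\|\asymp1 .
\]
The log-odds of $Y$ given $Z=z$ equal $(z^\T\beta+\beta_0)/\nu$, where
\begin{equation}\label{def_B}
\beta_0=B(\pi_1,\|\beta\|^2),\qquad
B(\pi,x)=\frac{(2\pi-1)x}{2\pi(1-\pi)}+\{\pi(1-\pi)-x\}\log\frac{\pi}{1-\pi};
\end{equation}
compare \citet[Proposition 4]{BW23}. Let $R_z^*$ be the error of the Bayes rule $\ind\{z^\T\beta+\beta_0>0\}$. The excess risk of a classifier $g$ is
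\[
\cR(g)=\PP\{g(X)\ne Y\mid\text{training data}\}-R_z^*\ge0,
\]
and \eqref{eq_old} is a bound on its expectation.

We use two more consequences of (ii). The component of $Z$ orthogonal to $\beta$ is standard normal in that subspace and independent of $(Z^\T\beta,Y)$. Also, for a unit vector $u$, the variable $Z^\T u$ is normal given $Y$, with bounded mean and variance bounded below. Hence, for each fixed $M$,
\begin{equation}\label{eq_ball}
\inf_{\|u\|=1}\PP\{SZ^\T u\ge M\}\ge c(M)>0 .
\end{equation}
The sample versions of $Z,W,S,\eps$ are denoted by $\bZ,\bW,\bs,\beps$, with one row per observation.

\section{Interpolation and estimation of the intercept}\label{sec_method}

We first find the best encoding at the population level, and then build its empirical counterpart.

\subsection{Optimal label encoding}

To motivate the definitions, suppose that each observation receives a numerical label $v$. The minimum-norm interpolator acts like ridge regression of $v$ on $Z$ with penalty matrix $\tr(\sw)\Lambda^{-1}/n$. For it to return $\beta$, we should therefore have $\EE[Zv]=m$, where
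\begin{equation}\label{def_m}
m=\beta+h,\qquad h=\frac{\tr(\sw)}{n}\Lambda^{-1}\beta .
\end{equation}
Since $\beta^\T h\ge0$, we have $\|m\|\ge\|\beta\|\vee\|h\|$. Zero training error requires $S(v+\beta_0)\ge0$. Among labels with these two properties, the one with the smallest second moment should fit the least noise. The dual of this minimization leads to
\begin{equation}\label{def_Psi}
\Psi(m)=\max_{t\in\RR^K}\big\{L(t)-\|t-m\|^2\big\},\qquad
L(t)=\EE\big[\{S(Z^\T t+\beta_0)\}_-^2\big].
\end{equation}

\begin{lemma}\label{lem_Psi}
Let $m,m'$ be any vectors of norm at least $\|\beta\|$.
\begin{itemize}
\item[(a)] The maximum in \eqref{def_Psi} is attained at some $t$ with $\|t\|\lesssim\|m\|$. Moreover, $\Psi(m)\asymp\|m\|^2$ and $|\Psi(m)-\Psi(m')|\lesssim(\|m\|+\|m'\|)\|m-m'\|$.
\item[(b)] For this $t$, the label $v^*=Z^\T t+S\{S(Z^\T t+\beta_0)\}_-$ satisfies
\[
S(v^*+\beta_0)\ge0,\qquad \EE[Zv^*]=m,\qquad \EE[(v^*-Z^\T m)^2]=\Psi(m).
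\]
\item[(c)] $\Psi(\beta)<\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
The objective in \eqref{def_Psi} equals
\[
\beta_0^2-\|m\|^2+2t^\T m-\EE\big[\{S(Z^\T t+\beta_0)\}_+^2\big],
\]
so it is concave and differentiable. By \eqref{eq_ball} and $(x+y)_+^2\ge x_+^2/2-y^2$, it is at most $2\beta_0^2-\|m\|^2+2t^\T m-c\|t\|^2$, while at $t=0$ it is at least $-\|m\|^2$. Thus a maximizer exists, $\|t\|\lesssim\|m\|$ and $\Psi(m)\lesssim\|m\|^2$. Conversely, \eqref{eq_ball} with $u=-m/\|m\|$ gives $\Psi(m)\ge L(m)\gtrsim\|m\|^2$. Inserting the maximizer for $m$ in the objective for $m'$, and vice versa, completes (a).

For (b), let $\ell=\{S(Z^\T t+\beta_0)\}_-$. Then $S(v^*+\beta_0)=\{S(Z^\T t+\beta_0)\}_+$. The first-order condition reads $\EE[ZS\ell]=m-t$. It gives $\EE[Zv^*]=m$ and
$\EE[\{Z^\T(t-m)+S\ell\}^2]=L(t)-\|t-m\|^2$.

For (c), \citet[Lemma 3]{BW24} show that $\beta_0$ lies between $0$ and $1/2-\pi_0$. Hence $Y-\pi_1$ is an interior point of the half-line $\{v:S(v+\beta_0)\ge0\}$. As $\ell$ is the distance from $Z^\T t$ to this half-line,
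$L(t)<\EE[(Y-\pi_1-Z^\T t)^2]=\nu+\|t-\beta\|^2$ for every $t$.
\end{proof}

Thus the optimal label is a linear score, moved to the decision boundary whenever it falls on the wrong side.

\subsection{Estimation of the intercept}

Let $\mu_1\ge\dots\ge\mu_n$ and $u_1,\dots,u_n$ be the eigenvalues and eigenvectors of $\bG=\bX\bX^\T$. Let $\wh\pi_1$ be the mean of $\by$, and put
\[
\by_c=\by-\wh\pi_1\one,\qquad P=\sum_{j\le K}u_ju_j^\T,\qquad \wh\tau=\frac1{n-K}\sum_{j>K}\mu_j .
\]
A plug-in intercept based on interpolated labels is degenerate \citep[Proposition 4]{BW24}. We use the projected labels instead, and estimate \eqref{def_B} by
\[
\wh\beta_0=B\big(\wh\pi_1,\|P\by_c\|^2/n\big).
\]
If $K$ is unknown, we replace it throughout by
\begin{equation}\label{def_K}
\wh K=\#\{j:\mu_j>(1+\delta_n)\mu_n\},\qquad\text{where}\quad \sqrt{n/r}\ll\delta_n\ll n\xi/r .
\end{equation}
Such $\delta_n$ exist under the conditions in \eqref{eq_new}. Under those in \eqref{eq_old} we can always take $\delta_n=1$, so there the method needs no tuning.

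\subsection{Interpolation}

The empirical counterpart of $\bZ m$ is
\[
\bv^0=\sum_{j\le K}\frac{\mu_j}{\mu_j-\wh\tau}\,u_ju_j^\T\by_c .
\]
Imitating Lemma \ref{lem_Psi}, we encode the labels by
\begin{equation}\label{def_v}
\wh\bv=\arg\min\Big\{\|\bv\|^2:\ P\bv=\bv^0,\quad S_i(v_i+\wh\beta_0)\ge1/n\ \text{ for all } i\le n\Big\}.
\end{equation}
This completes the definition of $\wh g$ in \eqref{def_g}. If $\bG$ is invertible and \eqref{def_v} is feasible, then $\bX\wh\theta=\wh\bv$, and $\wh g$ interpolates whichever class is in the majority. We write $\wh g^{\,0}$ for the rule with $\bv^0$ in place of $\wh\bv$, which ignores the inequality constraints. Either rule is set to zero if one of its ingredients is undefined.

\section{Rates of convergence for the excess risk}\label{sec_rates}

A sharp constant requires a second-order expansion of the risk. Its coefficient is
\[
c_*=\frac{\pi_0}{2\nu^2\Dt}\,\varphi\Big(\frac\Dt2-\frac1\Dt\log\frac{\pi_1}{\pi_0}\Big).
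\]

\begin{lemma}\label{lem_risk}
Let $g(x)=\ind\{x^\T\theta+\theta_0>0\}$, $b=A^\T\theta$ and $s=\beta^\T b/\|\beta\|^2$.
\begin{itemize}
\item[(a)] If $s\le0$, then $\cR(g)\ge c$. If $s>0$, then $|\cR(g)-c_*Q|\le CQ^{3/2}$ and $\cR(g)\ge c(Q\wedge1)$, where
\[
Q=\|b/s-\beta\|^2+\|\theta/s\|_{\sw}^2+(\theta_0/s-\beta_0)^2 .
\]
\item[(b)] With $x_1=(\|b-\beta\|^2+\|\theta\|_{\sw}^2)^{1/2}$ and $x_2=|\beta^\T(b-\beta)|+|\theta_0-\beta_0|$,
\[
\cR(g)\le c_*x_1^2+C(x_1^3\wedge x_1^2)+Cx_2^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(x)$ be the excess risk of the latent rule $\ind\{Z^\T\beta+\beta_0+x>0\}$. Given $Y=k$, the score $Z^\T\beta+\beta_0$ is normal with mean $\nu\{\log(\pi_1/\pi_0)+(k-1/2)\Dt^2\}$ and variance $\nu^2\Dt^2$. If $f_k$ is its density, then
\[
F'(x)=\pi_0f_0(-x)-\pi_1f_1(-x)=\pi_0f_0(-x)(1-e^{-x/\nu}).
\]
Hence $F(0)=F'(0)=0$, $F''(0)=2c_*$, $F'''$ is bounded, and $F'(x)$ has the sign of $x$. It follows that $|F(x)-c_*x^2|\le C|x|^3$ and $F(x)\ge c(x^2\wedge1)$.

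For $s>0$, the variable $J=Z^\T(b/s-\beta)+W^\T\theta/s+\theta_0/s-\beta_0$ is independent of $(Z^\T\beta,Y)$, so $\cR(g)=\EE F(J)$. We have $\EE J^2=Q$ and $\EE J^4\lesssim Q^2$, and the Paley--Zygmund inequality gives $\PP\{J^2\ge Q/2\}\ge c$. Both bounds follow. For $s\le0$, the same independence gives $\PP\{g(X)=1\mid Y=1\}\le\PP\{g(X)=1\mid Y=0\}$. The error of $g$ is then at least $\pi_0\wedge\pi_1$, so $\cR(g)\ge F(\infty)\wedge F(-\infty)\ge c$.

Part (b) is trivial for large $C$ unless $x_1+x_2\le\|\beta\|/2$. In that case $s\ge1/2$, $|s-1|\lesssim x_1\wedge x_2$ and $\|b-s\beta\|\le\|b-\beta\|$. Thus $Q\le(1+Cx_1)x_1^2+Cx_2^2$, and (a) applies.
\end{proof}

Our only condition on the dimensions and the signal is
\begin{equation}\label{assump}
\eta^2:=\frac{K+\log n}{n}+\frac nr+\frac r{n\xi^2}\to0 .
\end{equation}
With $m$ and $h$ from \eqref{def_m}, define
\begin{equation}\label{def_M}
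\Gamma_n=\frac nr\{m^\T h+\Psi(m)\},\qquad
\cM_n=c_*\Big(\frac{\nu K}{n}+\Gamma_n\Big),\qquad
\cM_n^0=\cM_n-c_*\frac nr\Psi(m).
\end{equation}
By Lemma \ref{lem_Psi}(a),
\begin{equation}\label{def_rho}
\cM_n\asymp\rho^2:=\frac Kn+\frac nr\|m\|^2\lesssim\frac Kn+\frac nr+\frac r{n\xi^2}.
\end{equation}

The next proposition refers to an event $\cE$ specified in Section \ref{sec_proof_main}. For a random vector $U$, the notation $U=O_2(a)$ means $\EE[\|U\|^2\ind_\cE]\lesssim a^2$. We also put $\zeta=\bZ^\T\beps/n$, which is the leading error term of least squares with observed factors.

\begin{prop}\label{prop_main}
Assume \eqref{assump}. There is an event $\cE$ with $\PP(\cE)\ge1-C/n$ on which $\wh g$ is well defined and interpolates, and
\begin{align}
\wh\beta_0-\beta_0&=O_2(n^{-1/2}+\eta\rho),\label{bd_int}\\
A^\T\wh\theta-\beta&=\zeta+O_2(\sqrt\eta\,\rho),\label{bd_dir}\\
\|\wh\theta\|_{\sw}&\le\Gamma_n^{1/2}+O_2(\sqrt\eta\,\rho).\label{bd_norm}
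\end{align}
The last two bounds also hold for $\bX^+\bv^0$, with $\Psi(m)$ deleted from $\Gamma_n$.
\end{prop}

The proof is in Section \ref{sec_proof_main}. Our first main result follows from it.

\begin{thm}\label{thm_upper}
Assume \eqref{assump}. Then $\wh g$ interpolates with probability at least $1-C/n$, and
\[
\PP\{\wh g(X)\ne Y\}-R_z^*\ \le\ (1+C\sqrt\eta)\,\cM_n+\frac Cn\ \lesssim\ \frac Kn+\frac nr+\frac r{n\xi^2}.
\]
Furthermore, $\EE\cR(\wh g^{\,0})\le\cM_n^0+C\sqrt\eta\,\cM_n+C/n$.
\end{thm}

\begin{proof}
The component of $Z$ orthogonal to $\beta$ is independent of $\eps$, so
$\EE\|\zeta\|^2=\EE[\|Z\|^2\eps^2]/n=\nu K/n+O(1/n)$. Moreover, $\EE\|\zeta\|^4\le K\sum_j\EE\zeta_j^4\lesssim K^2/n^2$ and $\EE[(\beta^\T\zeta)^2]\lesssim1/n$. Thus $Q_0=\|\zeta\|^2+\Gamma_n$ satisfies $c_*\EE Q_0=\cM_n+O(1/n)$ and $\EE Q_0^2\lesssim\rho^4$.

Apply Lemma \ref{lem_risk}(b) on $\cE$. By Proposition \ref{prop_main}, $x_2=O_2(n^{-1/2}+\sqrt\eta\rho)$ and $x_1\le Q_0^{1/2}+R$ with $0\le R=O_2(\sqrt\eta\rho)$. Since $x_1^3\wedge x_1^2\lesssim Q_0^{3/2}+R^2$ and $\rho\lesssim\eta$, we obtain
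$\EE[\cR(\wh g)\ind_\cE]\le\cM_n+C\sqrt\eta\rho^2+C/n$. Add $\PP(\cE^c)$ and use \eqref{def_rho}. The argument for $\wh g^{\,0}$ is the same.
\end{proof}

\begin{remark}[Comparison with \eqref{eq_old}]\label{rem_comp}
Under the conditions in \eqref{eq_old}, or just \eqref{assump} and $\xi\gg r/n$, we have $\|h\|\to0$. Lemma \ref{lem_Psi}(a) then gives
\[
\cM_n=(1+o(1))\,c_*\Big\{\frac{\nu K}{n}+\Psi(\beta)\frac nr\Big\},
\]
which involves neither $\xi$ nor $\kappa$. For example, take $K$ fixed, $\kappa\asymp1$, $r=n^2$ and $\xi=n^{1.1}$. Then \eqref{eq_old} is of order $n^{-0.2}\log n$, and our bound is of order $1/n$.
\end{remark}

We turn to optimality. Fix a reference model, that is, a law of $(Z,Y)$ as in Section \ref{sec_background}, a positive definite matrix $\Lambda$ and noise $W\sim N_p(0,\bI_p)$, so that $r=p$. Compute $\eta$ and $\cM_n$ from it, and put $\ell_n=\eta^{-1/2}$. Let $\Theta_n$ consist of the laws of $(X,Y)$ with $X=A(Z+a\eps)+W$, where $a\in\RR^K$ and $A\in\RR^{p\times K}$ satisfy
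\begin{equation}\label{def_Theta}
a^\T\beta=0,\qquad \|a\|\le\ell_n\sqrt{K/n},\qquad
\|\Lambda^{-1/2}A^\T A\Lambda^{-1/2}-\bI_K\|\le\ell_n\sqrt{K/p}.
\end{equation}
Each of these laws is again of the form \eqref{model}. The latent mixture and the factor strengths are nearly those of the reference model, and the orientation of $A$ in $\RR^p$ is free.

\begin{thm}\label{thm_minimax}
Assume \eqref{assump} and $n\cM_n\to\infty$. For every $\epsilon>0$ and every sequence of classifiers $g_n(x)=\ind\{x^\T\theta+\theta_0>0\}$ with $(\theta,\theta_0)$ computed from the training data,
\begin{equation}\label{eq_lower}
\inf_{\PP\in\Theta_n}\PP\big\{g_n\text{ interpolates and }\cR(g_n)\le(1-\epsilon)\cM_n\big\}\to0 .
\end{equation}
Consequently, if $g_n$ interpolates with probability tending to one uniformly over $\Theta_n$, then
\[
\liminf_{n\to\infty}\ \sup_{\Theta_n}\frac{\EE\cR(g_n)}{\cM_n}\ \ge\ 1\ =\ \lim_{n\to\infty}\ \sup_{\Theta_n}\frac{\EE\cR(\wh g)}{\cM_n}.
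\]
Over all linear classifiers, interpolating or not, the minimax excess risk on $\Theta_n$ is $\cM_n^0+o(\cM_n)$.
\end{thm}

\begin{proof}
See Section \ref{sec_proof_lower}.
\end{proof}

\begin{remark}[The price of interpolation]
By Theorem \ref{thm_minimax}, zero training error costs $c_*\Psi(m)n/p+o(\cM_n)$. This is negligible relative to $\cM_n$ if and only if $n/p+(p/n)\|\Lambda^{-1}\beta\|^2\ll K/n$. If $\xi\gg p/n$ and $p\ll n^2/K$, then $\cM_n^0\ll\cM_n$. Hence the condition $p\gtrsim n^2/K$, under which \citet{BW24} obtain the unconstrained minimax rate up to logarithms, cannot be avoided by another interpolating hyperplane.
\end{remark}

\begin{remark}[Scope]
The restriction to linear rules matters, because any classifier can be made to interpolate by changing it at $n$ points. The upper bound holds for general $\sw$, but we claim optimality only for isotropic Gaussian noise. If $n\cM_n$ is bounded, Theorem \ref{thm_upper} gives the rate $1/n$ and we do not identify its constant.
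\end{remark}

Finally, consider the rule $\wt g(x)=\ind\{x^\T\wt\theta+\wt\beta_0>0\}$ of \citet{BW24}. Here $\wt\theta=\bX^+\by$ and
\[
\wt\beta_0=-\tfrac12(\wt\mu_0+\wt\mu_1)^\T\wt\theta+\{1-(\wt\mu_1-\wt\mu_0)^\T\wt\theta\}\,\wh\pi_0\wh\pi_1\log(\wh\pi_1/\wh\pi_0),
\]
where $\wh\pi_0=1-\wh\pi_1$ and $\wt\mu_0,\wt\mu_1$ are the class means of an independent sample of size $n'\gtrsim n$.

\begin{prop}\label{prop_gls}
Assume $K\ll n\ll r$ and $\xi\gg r/n$. Then
\[
\EE\cR(\wt g)\lesssim\frac Kn+\frac nr+\frac{r^2}{n^2\xi^2}.
\]
If also $\sw=\bI_p$, then for fixed $y_0\in\RR$, every linear classifier $g$ with direction $\bX^+(\by-y_0\one)$ and any intercept satisfies
\[
\EE\cR(g)\ge(1-o(1))\,c_*\{\nu+(\pi_1-y_0)^2\}\frac np .
\]
\end{prop}

The proof is in Section \ref{sec_proof_gls}. Since $\Psi(\beta)<\nu$, no choice of $y_0$ reaches the coefficient of $n/p$ in Remark \ref{rem_comp}.

\subsection{Technical difficulties in the proofs}

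For the upper bound, standard perturbation theory gives $\|P-P_\bZ\|\lesssim\eta$ and hence an error of order $\eta$ in the direction. We need an error $o(\rho)$, and $\rho$ can be much smaller than $\eta$. We therefore expand the eigenvectors in powers of the noise Gram matrix and average each term over the latent variables. In addition, $\wh\bv$ depends on the noise. Strong convexity of \eqref{def_v} lets us replace it by the ideal labels of Lemma \ref{lem_Psi}, which do not.

For the lower bound, the noise must repair the margins that the latent score gets wrong, as in \citet{Wu,BLR}. This argument alone yields $L(\beta)$ where $\|h\|^2+\Psi(m)$ is needed. The missing constraint is statistical: an estimator cannot tell $A$ apart from the part of $\bW$ that is aligned with $\bZ$. Under a Gaussian prior on $A$ this becomes the exact identity \eqref{eq_pivot}, and weak duality then produces $\Psi$.

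\section{Numerical illustration}\label{sec_num}

The constants have a closed form when $\pi_0=\pi_1$, so that $\beta_0=0$. Let $G\sim N(\Dt/2,1)$ and
\[
\psi=\EE[G_-^2]\,/\,\EE[G_+^2].
\]
If $t$ is a positive multiple of $\beta$, then $L(t)=\|t\|^2\psi/(1+\psi)$ and $\nabla L(t)=2t\psi/(1+\psi)$. Hence, if $m$ is a positive multiple of $\beta$, the concave objective in \eqref{def_Psi} is maximized at $t=(1+\psi)m$, and $\Psi(m)=\psi\|m\|^2$. For $\sw=\bI_p$ and $\Lambda\beta=\lambda\beta$ we obtain
\[
\cM_n=\frac{\Dt(4+\Dt^2)\varphi(\Dt/2)}{16}\left\{\frac{4K}{\Dt^2n}+\frac1\lambda+\frac{p}{n\lambda^2}+\psi\,\frac np\Big(1+\frac p{n\lambda}\Big)^2\right\}.
\]
The first three terms are the costs of estimating $\beta$, of not observing $Z$ and of not knowing $A$. The last is the cost of interpolation.

When $\xi\gg p/n$ and $p\ll n^2/K$, Proposition \ref{prop_gls} bounds from below the limiting ratio of the excess risk of GLS to that of $\wh g$. Table \ref{tab} lists these bounds; its entries are evaluations of the formulas and not simulation results. The simulations of \citet{BW24} use $\Dt^2=8$.

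\begin{table}[ht]
\centering
\caption{The constant $\psi$ and lower bounds on the limiting risk ratio of GLS to $\wh g$.}\label{tab}
\begin{tabular}{lccc}
\toprule
& $\Dt^2=1$ & $\Dt^2=4$ & $\Dt^2=8$\\
\midrule
$\psi$ & 0.202 & 0.0391 & 0.00956\\
Encoding $\{0,1\}$: $(1+8/\Dt^2)/\psi$ & 44.7 & 76.6 & 209\\
Encoding $\{-1,1\}$: $4/(\Dt^2\psi)$ & 19.9 & 25.5 & 52.3\\
\bottomrule
\end{tabular}
\end{table}

\section{Main proofs}\label{sec_proofs}

\subsection{Proof of Proposition \ref{prop_main}}\label{sec_proof_main}

The statement is invariant to rescaling $X$, so we take $\|\sw\|=1$. Then $\tr(\sw)=r$ and $\lambda_K=\xi$. Put $T=\sqrt r\rho$. The definitions, $2/\xi\le n/r+r/(n\xi^2)$ and $\beta^\T\Lambda^{-1}\beta=(n/r)\beta^\T h$ give
\begin{equation}\label{eq_scales}
\rho\lesssim\eta,\quad \xi^{-1/2}\le\eta,\quad \|\Lambda^{-1/2}\beta\|\le\rho,\quad
\sqrt n\lesssim\sqrt n\|m\|\le T,\quad \sqrt K\le\sqrt n\rho\le\eta T .
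\end{equation}
We use these relations without further comment. Define
\[
\wt\bZ=\bZ+\bW A\Lambda^{-1},\qquad \bN=\bW(\bI_p-P_A)\bW^\T,\qquad \bE=\bN-r\bI_n .
\]
Since $\bX=\wt\bZ A^\T+\bW(\bI_p-P_A)$, we have $\bG=\wt\bZ\Lambda\wt\bZ^\T+\bN$. Let $\cE=\cE_W\cap\cE_Z$, where
\begin{align*}
\cE_W&=\big\{\|\bW P_A\|\le C\sqrt n,\ \ \|\bE\|\le C\sqrt{nr},\ \ |\tr(\bE)|\le C\eta n\sqrt{nr}\big\},\\
\cE_Z&=\big\{\|\bZ^\T\bZ/n-\bI_K\|+\|\bZ^\T\one\|/n+|\wh\pi_1-\pi_1|\le C\eta\big\}\\
&\qquad\cap\big\{\|(\bs\circ\bZ u)_+\|\ge c\sqrt n\|u\|\ \text{ for all }u\in\RR^K\big\}.
\end{align*}
By Lemma \ref{lem_event}, $\PP(\cE)\ge1-C/n$. We work on $\cE$, and $O(a)$ denotes a term whose norm is at most $Ca$ there. Whenever we bound a second moment conditionally on $\bW$, we first replace $\ind_\cE$ by $\ind_{\cE_W}$.

On $\cE$ we have $\wt\bZ=\bZ+O(\sqrt{n/\xi})=\bZ+O(\eta\sqrt n)$ and $\bN/r=\bI_n+O(\eta)$. In particular $\bG$ is invertible. For any $\bv\in\RR^n$, the vectors $\gamma=\bG^{-1}\bv$, $\theta=\bX^+\bv=\bX^\T\gamma$ and $b=A^\T\theta$ satisfy
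\begin{equation}\label{eq_ridge}
b=\Lambda\wt\bZ^\T\gamma,\qquad \bv=\wt\bZ b+\bN\gamma,\qquad \|\theta\|^2=b^\T\Lambda^{-1}b+\gamma^\T\bN\gamma .
\end{equation}

\subsubsection{The spectrum of $\bG$}

Weyl's inequality gives $\mu_K-r\ge n\xi/2$, and $|\mu_j-r|\le\|\bE\|$ for $j>K$. Therefore $\wh K=K$ in \eqref{def_K}. As $\bG-\bN$ is positive semi-definite of rank $K$, each $\mu_j$ with $j>K$ lies between the $j$th and the $(j-K)$th eigenvalue of $\bN$. Summing over $j$ gives $(n-K)|\wh\tau-r|\le|\tr(\bE)|+K\|\bE\|$. Thus
\begin{equation}\label{eq_tau}
\wh\tau-r=O(\eta\sqrt{nr}),\qquad \wh\bE:=\bN-\wh\tau\bI_n=\bE+O(\eta\sqrt{nr}).
\end{equation}
Let $U=(u_1,\dots,u_K)$, and let $D$ and $\wh D$ be diagonal with entries $\mu_j-r$ and $\mu_j-\wh\tau$, $j\le K$. Both have inverses of order $O(1/(n\xi))$, and $\|\bE\|/(n\xi)\lesssim\eta$. The eigenvector equation reads
\begin{equation}\label{eq_eig}
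U=\wt\bZ H+\bE UD^{-1},\qquad H=\Lambda\wt\bZ^\T UD^{-1}.
\end{equation}
It shows that $\|\wt\bZ H\|\le2$, hence $H=O(n^{-1/2})$ and $U=\bZ H+O(\eta)$. Since $P$ and $P_\bZ$ have the same rank, $\|P-P_\bZ\|=\|(\bI_n-P_\bZ)U\|\lesssim\eta$. Using also $HU^\T=\bZ^+\bZ HU^\T$, we arrive at
\begin{equation}\label{eq_P}
P=P_\bZ+O(\eta)=\bZ\bZ^\T/n+O(\eta),\qquad UH^\T=\bZ/n+O(\eta/\sqrt n).
\end{equation}

\subsubsection{The projected residuals}

Write $\by_c=\wt\bZ\beta+\wt\beps$, where
\[
\wt\beps=\beps-(\wh\pi_1-\pi_1)\one-\bw,\qquad \bw=\bW A\Lambda^{-1}\beta=O(\sqrt n\rho).
\]
We claim that
\begin{equation}\label{eq_res}
P\wt\beps=\bZ\zeta+O_2(\eta\sqrt n\rho).
\end{equation}
Iterating \eqref{eq_eig} gives the convergent series $U=\sum_{k\ge0}\bE^k\wt\bZ HD^{-k}$, so
\[
P\beps=\sum_{k\ge0}UD^{-k}H^\T\wt\bZ^\T\bE^k\beps .
\]
The matrices $\bE$ and $\wt\bZ-\bZ$ depend only on $\bW$. Since $\EE[Z\eps]=0$, Lemma \ref{lem_bil} gives $\EE[\|\bZ^\T\bE^k\beps\|^2\mid\bW]\lesssim nK\|\bE\|^{2k}$. On $\cE_W$ we also have
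\[
\EE\big[\|(\wt\bZ-\bZ)^\T\bE^k\beps\|^2\mid\bW\big]=\nu\|(\wt\bZ-\bZ)^\T\bE^k\|_F^2\lesssim\eta^2nK\|\bE\|^{2k}.
\]
The $k$th term of the series is therefore $O_2((C\eta)^k\sqrt K)$, uniformly in $k$, and the terms with $k\ge1$ sum to $O_2(\eta\sqrt K)$. By \eqref{eq_P}, the term with $k=0$ is $\bZ\zeta+O_2(\eta\sqrt K)$.

Next, \eqref{eq_P} gives $P\one=O(\eta\sqrt n)$, so $(\wh\pi_1-\pi_1)P\one=O_2(\eta)$. Finally, $\EE[\|\bZ^\T\bw\|^2\mid\bW]=K\|\bw\|^2$ and \eqref{eq_P} give $P\bw=O_2(\eta\sqrt n\rho)$. This proves \eqref{eq_res}. As $\zeta=O_2(\rho)$, it implies $P\wt\beps=O_2(\sqrt n\rho)$.

\subsubsection{The vector $\bv^0$ and the intercept}

Let $x=\wt\bZ(\wt\bZ^\T\wt\bZ)^{-1}\Lambda^{-1}\beta$. Then $rx=\bZ h+O(\eta T)=O(T)$ and
\begin{equation}\label{eq_x}
\wt\bZ\beta=\wt\bZ\Lambda\wt\bZ^\T x=(\bG-\wh\tau\bI_n)x-\wh\bE x,\qquad \wh\bE x=O(\sqrt n\rho).
\end{equation}
Substituting this in $\bv^0=P\by_c+\wh\tau U\wh D^{-1}U^\T\by_c$ yields
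\[
\bv^0=P\wt\bZ\beta+\wh\tau Px+P\wt\beps+\wh\tau U\wh D^{-1}U^\T(P\wt\beps-\wh\bE x).
\]
By \eqref{eq_tau} and \eqref{eq_P}, the first two terms sum to $\bZ m+O(\eta T)$. The last two are $O_2(\{1+r/(n\xi)\}\sqrt n\rho)=O_2(\eta T)$. Hence
\begin{equation}\label{eq_v0}
\bv^0=\bZ m+O_2(\eta T).
\end{equation}

For the intercept, expand
\[
\|P\by_c\|^2=\|\bZ\beta+\bw\|^2-\|(\bI_n-P)\wt\bZ\beta\|^2+2\beta^\T\wt\bZ^\T P\wt\beps+\|P\wt\beps\|^2 .
\]
The first term is $n\|\beta\|^2+O_2(\sqrt n)+O(n\rho^2)$, by the independence of $\bZ$ and $\bw$. The second is $O(n\rho^2)$, by \eqref{eq_x} and $(\bI_n-P)(\bG-\wh\tau\bI_n)=O(\sqrt{nr})$. By \eqref{eq_res}, the third is $2n\beta^\T\zeta+O_2(\eta n\rho)=O_2(\sqrt n+\eta n\rho)$. For the fourth, the vector $P\wt\beps-\bZ\zeta$ is both $O(\sqrt n)$ and $O_2(\eta\sqrt n\rho)$, so its squared norm is $O_2(\eta n\rho)$. Also $\|\bZ\zeta\|^2=O_2(K)$, because $\EE\|\zeta\|^4\lesssim K^2/n^2$, and $K\le\eta n\rho$. Altogether,
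\[
\|P\by_c\|^2/n=\|\beta\|^2+O_2(n^{-1/2}+\eta\rho).
\]
The function $B$ is Lipschitz on $[c,1-c]\times[0,1]$, and \eqref{bd_int} follows.

\subsubsection{Stability of the encoding}

Let $t$ be as in Lemma \ref{lem_Psi}. The ideal labels of the sample are
\[
\bv^*=\bZ t+\bs\circ\bm\ell,\qquad \bm\ell=\{\bs\circ(\bZ t+\beta_0\one)\}_-,
\]
and $\bZ t$, $\bm\ell$ and $\bv^*$ are all $O(T)$. We show that \eqref{def_v} is feasible and that
\begin{equation}\label{eq_stab}
\wh\bv=\bv^*+O_2(\sqrt\eta\,T).
\end{equation}
Lemmas \ref{lem_Psi}(b) and \ref{lem_bil} give $\bZ^\T\bv^*=nm+O_2(\sqrt{nK}\|m\|)$, so $P\bv^*=\bZ m+O_2(\eta T)$ by \eqref{eq_P}. Put $d_0=|\wh\beta_0-\beta_0|+1/n$. By \eqref{bd_int} and \eqref{eq_v0},
\[
\Xi:=\|\bv^0-P\bv^*\|+\sqrt n\,d_0=O_2(\eta T).
\]
The vector $\bv^*+d_0\bs$ satisfies the inequality constraints in \eqref{def_v}. By the definition of $\cE_Z$ and \eqref{eq_P}, $\|(\bs\circ z)_+\|\ge c\|z\|$ for all $z$ in the range of $P$. Lemma \ref{lem_cone} thus provides a vector $q$ with
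\[
\bs\circ q\ge0,\qquad Pq=\bv^0-P(\bv^*+d_0\bs),\qquad \|q\|\lesssim\Xi .
\]
Hence $\bv^*+d_0\bs+q$ is feasible. This proves that $\wh g$ interpolates on $\cE$, and that $\|\wh\bv\|\le\|\bv^*\|+C\Xi$.

If the $i$th entry of $\bm\ell$ is positive, then $v_i^*=-\beta_0$, and so $S_i(\wh v_i-v_i^*)\ge-d_0$. Together with $P\wh\bv=\bv^0$ and \eqref{eq_P}, this gives
\[
-(\bv^*)^\T(\wh\bv-\bv^*)\le\|\bZ t\|\,\|P_\bZ(\wh\bv-\bv^*)\|+\sqrt n\,d_0\|\bm\ell\|\lesssim T\Xi+\eta T^2 .
\]
Therefore
\[
\|\wh\bv-\bv^*\|^2=\|\wh\bv\|^2-\|\bv^*\|^2-2(\bv^*)^\T(\wh\bv-\bv^*)\lesssim T\Xi+\Xi^2+\eta T^2 .
\]
Taking expectations on $\cE$ proves \eqref{eq_stab}.

\subsubsection{The direction and its norm}

Apply \eqref{eq_ridge} with $\bv=\wh\bv$. The vector $\be=\bv^*-\bZ\beta$ is $O(T)$ and independent of $\bW$. Its entries are i.i.d.\ and satisfy, by Lemma \ref{lem_Psi},
\[
\EE[Z_ie_i]=h,\qquad \EE[e_i^2]=\|h\|^2+\Psi(m),\qquad \EE[e_i^4]\lesssim\|m\|^4 .
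\]
From $\bN\gamma=\be+(\wh\bv-\bv^*)-\bw-\wt\bZ(b-\beta)$ and \eqref{eq_stab} we get
\begin{equation}\label{eq_gamma}
r\gamma=\be+O_2(\sqrt\eta\,T)+O(\sqrt n\|b-\beta\|).
\end{equation}
The constraint $P\wh\bv=\bv^0$ says that $P(\bG-\wh\tau\bI_n)\gamma=P\by_c$. By \eqref{eq_ridge}, this is
\begin{equation}\label{eq_normal}
P\wt\bZ(b-\beta)=P\wt\beps-P\wh\bE\gamma .
\end{equation}
Lemma \ref{lem_bil} gives
\[
\bZ^\T\bE\be=\tr(\bE)h+O_2(\sqrt{nK}\sqrt{nr}\|m\|)=O_2(\eta n\sqrt r\,T).
\]
With \eqref{eq_tau} and \eqref{eq_P}, it follows that $P\wh\bE\be/r=O_2(\eta\sqrt n\rho)$. Since $\wh\bE/r=O(\sqrt{n/r})$, display \eqref{eq_gamma} now yields
\[
P\wh\bE\gamma=O_2(\sqrt{\eta n}\,\rho)+O(\eta\sqrt n\|b-\beta\|).
\]
Insert this, \eqref{eq_res} and $P\wt\bZ=\bZ+O(\eta\sqrt n)$ in \eqref{eq_normal}, and multiply by $\bZ^+$. The result is
\[
\|b-\beta-\zeta\|\le C\eta\|b-\beta-\zeta\|+C\eta\|\zeta\|+O_2(\sqrt\eta\,\rho).
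\]
The first term on the right can be absorbed on the left, which proves \eqref{bd_dir}.

In particular $b-\beta=O_2(\rho)$. Hence, using \eqref{eq_gamma} again,
\[
\|\Lambda^{-1/2}b\|=\|\Lambda^{-1/2}\beta\|+O_2(\eta\rho),\qquad
\|\bN^{1/2}\gamma\|=\|\be\|/\sqrt r+O_2(\sqrt\eta\,\rho).
\]
The inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ shows that $\|\be\|-(n\EE[e_1^2])^{1/2}=O_2(n^{1/4}\|m\|)=O_2(\sqrt\eta\,T)$. Since
\[
\beta^\T\Lambda^{-1}\beta+\frac nr\EE[e_1^2]=\frac nr\{\beta^\T h+\|h\|^2+\Psi(m)\}=\Gamma_n,
\]
the last identity in \eqref{eq_ridge} and $\|\wh\theta\|_{\sw}\le\|\wh\theta\|$ prove \eqref{bd_norm}.

For $\bX^+\bv^0$, repeat this last step with $\bv^0$, $\bZ m$ and \eqref{eq_v0} in place of $\wh\bv$, $\bv^*$ and \eqref{eq_stab}. Then $\be=\bZ h$ and $\EE[e_1^2]=\|h\|^2$. \qed

\subsection{Proof of Theorem \ref{thm_minimax}}\label{sec_proof_lower}

Unprimed parameters refer to the reference model, for which \eqref{eq_scales} holds with $r=p$. On the set \eqref{def_Theta}, $\|a\|\le\ell_n(\rho\wedge\eta)$, and $\ell_n\eta=\sqrt\eta\to0$.

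\subsubsection{Uniformity of the upper bound}

Let $Z^a=Z+a\eps=(\bI_K-a\beta^\T)Z+a(Y-\pi_1)$. This is a centered Gaussian mixture with a common, positive definite conditional covariance. Its covariance is $\Sigma=\bI_K+\nu aa^\T$, and $\EE[Z^aY]=\beta+\nu a$. Mark by primes the quantities of the normalized model $Z'=\Sigma^{-1/2}Z^a$, $A'=A\Sigma^{1/2}$. Then
\[
\beta'=\Sigma^{1/2}\beta^a,\qquad h'=\frac pn\Sigma^{-1/2}(A^\T A)^{-1}\beta^a,\qquad
\beta^a:=\beta+\frac{\nu a}{1+\nu\|a\|^2}.
\]
Uniformly over $\Theta_n$ we have $\xi'\asymp\xi$, and $\beta',\beta_0',\Dt',\nu',c_*'$ differ from their reference values by $o(1)$. Since $\EE[\{t^\T(Z'-Z)\}^2]\lesssim\|a\|^2\|t\|^2$, also $|L'(t)-L(t)|=o(1)(1+\|t\|^2)$. Moreover,
\[
\sqrt{\frac np}\|h'-h\|\lesssim\|a\|^2\rho+\sqrt{\frac pn}\frac{\|a\|}{\xi}+\ell_n\sqrt{\frac K{n\xi}}\|\Lambda^{-1/2}\beta\|=o(\rho).
\]
By Lemma \ref{lem_Psi}(a), the maximizers defining $\Psi(m)$ and $\Psi'(m')$ have norm $O(\sqrt{p/n}\,\rho)$. Inserting each in the other objective gives $(n/p)|\Psi'(m')-\Psi(m)|=o(\rho^2)$. Thus $\cM_n$ and $\cM_n^0$ vary by $o(\rho^2)$ over $\Theta_n$. As $1/n=o(\rho^2)$, Theorem \ref{thm_upper} gives both upper bounds, and $\wh g$ interpolates with probability tending to one uniformly.

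\subsubsection{Reduction to a Bayes problem}

Let $\Pi=\bI_K-P_\beta$. Draw $a\sim N_K(0,(\ell_n/n)\Pi)$ and, independently, draw the rows of $A$ i.i.d.\ from $N_K(0,\Lambda/p)$. By Markov's inequality and \eqref{eq_cov}, the constraints \eqref{def_Theta} hold with probability tending to one. Probabilities below refer to the joint law of the parameters and the data. Let $\bZ^a=\bZ+\beps a^\T$, so that $\|\bZ^a-\bZ\|=o_\PP(\sqrt n)$. Put $b=A^\T\theta$ and $f=\bW\theta$. We record two facts about the posterior.

First, condition on $(A,\bW,\bZ^a,\by)$, which determines $\theta$, $b$ and $\beps$. The vectors $\Pi Z_i^a-a\eps_i$ are i.i.d.\ $N_K(0,\Pi)$ and independent of $(\bZ\beta,\by)$. Hence the posterior of $a$ is normal with covariance $\Pi/(\|\beps\|^2+n/\ell_n)$. Define $\check a=\|\beta\|^2\Pi b/(\nu\beta^\T b)$, with $\check a=0$ if $\beta^\T b=0$. Then $(\|\beps\|^2+n/\ell_n)\|\check a-a\|^2$ is conditionally a noncentral $\chi^2_{K-1}$ variable, so it is at least $K-O_\PP(\sqrt K)$. We have $\|\beps\|^2=n\nu(1+o_\PP(1))$ and $\sqrt K/n\le\rho/\sqrt n=o(\rho^2)$. Therefore
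\begin{equation}\label{eq_a}
\nu^2\|\check a-a\|^2\ge\nu K/n-o_\PP(\rho^2).
\end{equation}

Second, condition on $(\bX,\bZ^a,\by)$, which determines $\theta$. Let $\Omega=(\bZ^a)^\T\bZ^a+p\Lambda^{-1}$. Under the posterior, the columns of $A^\T$ are independent and normal with covariance $\Omega^{-1}$, and $A^\T$ has mean $\Omega^{-1}(\bZ^a)^\T\bX$. Since $\bX\theta=\bZ^ab+f$, we have, conditionally,
\begin{equation}\label{eq_pivot}
(\bZ^a)^\T f-p\Lambda^{-1}b=(\bZ^a)^\T\bX\theta-\Omega b\ \sim\ N_K(0,\|\theta\|^2\Omega).
\end{equation}
As $\|\Omega\|=O_\PP(p)$, every deterministic sequence of vectors $u$ satisfies
\begin{equation}\label{eq_pivot2}
|u^\T(\bZ^a)^\T f-p\,u^\T\Lambda^{-1}b|\le O_\PP(\sqrt p)\,\|u\|\,\|\theta\| .
\end{equation}

Let $\cF$ be the event that \eqref{def_Theta} holds and $\cR(g_n)\le\cM_n$. All remaining estimates are made on $\cF$. Lemma \ref{lem_risk}(a), applied to the normalized model, shows that $s>0$, $Q\lesssim\rho^2$ and $\cR(g_n)=(1+o(1))c_*Q$. Divide $(\theta,\theta_0)$ by $s$. This leaves $g_n$ and $\check a$ unchanged and preserves \eqref{eq_pivot2}, which is homogeneous in $\theta$. With $d=b-\beta^a$, and because $\Sigma-\bI_K$ is positive semi-definite, we now have
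\begin{equation}\label{eq_Q}
\|d\|^2+\|\theta\|^2\le Q\lesssim\rho^2,\qquad \|b-\beta\|\lesssim\ell_n\rho,\qquad \theta_0-\beta_0=o(1).
\end{equation}

\subsubsection{Lower bounds for $\|d\|$ and $\|\theta\|$}

Substituting $b=\beta^a+d$ in the definition of $\check a$ gives
\[
\nu(\check a-a)=\Pi d+O(\|a\|^3+\|a\|\rho+\rho^2)=\Pi d+o(\rho),
\]
where we used $\|a\|^3\le\ell_n^3\eta^2\rho=\sqrt\eta\,\rho$. By \eqref{eq_a},
\begin{equation}\label{lb_d}
\|d\|^2\ge\nu K/n-o_\PP(\rho^2).
\end{equation}

Next, $\|\Lambda^{-1/2}(b-\beta)\|\lesssim\eta\ell_n\rho=o(\rho)$, so
\[
\|P_A\theta\|^2=b^\T(A^\T A)^{-1}b=(n/p)\beta^\T h+o(\rho^2).
\]
Lemma \ref{lem_event}, applied conditionally on $A$, gives $\|\bW P_A\|=O_\PP(\sqrt n)$ and $\|\bW(\bI_p-P_A)\|\le\sqrt p+O_\PP(\sqrt n)$. Hence $\|f\|\le\sqrt p\,\|(\bI_p-P_A)\theta\|+O_\PP(\sqrt n\rho)$, and
\begin{equation}\label{lb_theta}
\|\theta\|^2\ge(n/p)\beta^\T h+\|f\|^2/p-o_\PP(\rho^2).
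\end{equation}

It remains to bound $\|f\|$. Let $u$ be deterministic with $\|u\|\lesssim\|m\|\le\sqrt{p/n}\,\rho$. The right side of \eqref{eq_pivot2} is then $O_\PP(p\rho^2/\sqrt n)$. Also $p|u^\T\Lambda^{-1}(b-\beta)|\lesssim p\rho^2\ell_n\sqrt{p/n}/\xi\le p\rho^2\ell_n\eta$. Thus $u^\T(\bZ^a)^\T f=nu^\T h+o_\PP(p\rho^2)$. Since $\|\bZ^au\|^2=n\|u\|^2+o_\PP(p\rho^2)$,
\begin{align}
\|f\|^2&=\|f-\bZ^au\|^2+2u^\T(\bZ^a)^\T f-\|\bZ^au\|^2\nonumber\\
&=\|f-\bZ^au\|^2+n\|h\|^2-n\|u-h\|^2+o_\PP(p\rho^2).\label{eq_dual}
\end{align}
The choice $u=h$ gives $\|f\|^2\ge n\|h\|^2-o_\PP(p\rho^2)$. By \eqref{eq_Q}--\eqref{lb_theta}, $\cR(g_n)\ge\cM_n^0-o_\PP(\rho^2)$ on $\cF$. If \eqref{def_Theta} holds but $\cF$ fails, then $\cR(g_n)>\cM_n\ge\cM_n^0$. Averaging over the prior conditioned on \eqref{def_Theta} proves the lower bound for unrestricted linear classifiers.

Now suppose also that $g_n$ interpolates, so that $\bs\circ(\bZ^ab+f+\theta_0\one)\ge0$. Choose $u=t-\beta$, with $t$ from Lemma \ref{lem_Psi}. Comparing entry by entry,
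\[
\|f-\bZ^au\|\ge\big\|\{\bs\circ(\bZ^a(b+u)+\theta_0\one)\}_-\big\| .
\]
By \eqref{eq_Q}, the vector $\bZ^a(b+u)+\theta_0\one$ differs from $\bZ t+\beta_0\one$ by $o_\PP(\sqrt n\|m\|)$ in norm. Chebyshev's inequality then gives $\|f-\bZ^au\|^2\ge nL(t)-o_\PP(p\rho^2)$. As $u-h=t-m$, display \eqref{eq_dual} becomes
\[
\|f\|^2\ge n\{\|h\|^2+\Psi(m)\}-o_\PP(p\rho^2).
\]
By \eqref{eq_Q}--\eqref{lb_theta}, $\cR(g_n)\ge\cM_n-o_\PP(\rho^2)$. The event in \eqref{eq_lower} therefore has vanishing average probability under the prior conditioned on \eqref{def_Theta}. This proves \eqref{eq_lower}, and the bound in expectation follows because $\cR\ge0$. \qed

\subsection{Proof of Proposition \ref{prop_gls}}\label{sec_proof_gls}

The assumptions imply \eqref{assump} and $1/\xi\ll n/r$. We use the conventions of Section \ref{sec_proof_main}, and apply \eqref{eq_ridge} with $\bv=\by-y_0\one$. Eliminating $\gamma$ gives
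\[
b-\beta=(\Lambda^{-1}+\wt\bZ^\T\bN^{-1}\wt\bZ)^{-1}\big\{\wt\bZ^\T\bN^{-1}(\bv-\wt\bZ\beta)-\Lambda^{-1}\beta\big\},
\]
where the inverse is $O(r/n)$. The entries of $\be=\bv-\bZ\beta$ satisfy $\EE[Z_ie_i]=0$ and $\EE[e_i^2]=\nu+(\pi_1-y_0)^2$. By $\wt\bZ=\bZ+O(\sqrt{n/\xi})$ and Lemma \ref{lem_bil},
\[
\wt\bZ^\T\bN^{-1}(\bv-\wt\bZ\beta)=\bZ^\T\bN^{-1}\be+O\Big(\frac n{r\sqrt\xi}\Big)=O_2\Big(\frac{\sqrt{nK}}r+\frac n{r\sqrt\xi}\Big).
\]
Therefore
\begin{equation}\label{eq_gls}
b-\beta=O_2\Big(\sqrt{\frac Kn}+\frac1{\sqrt\xi}+\frac r{n\xi}\Big),\qquad \|\theta\|^2=\bv^\T\bG^{-1}\bv=O\Big(\frac nr\Big).
\end{equation}

Take $y_0=0$, so that $\theta=\wt\theta$. With probability at least $1-C/n$, each hold-out class has at least $cn$ members. Given such labels and the training data, $\wt\mu_k^\T\theta$ has mean $\alpha_k^\T b$ and variance at most $C(\|b\|^2+\|\theta\|^2)/n$. The formula for $\wt\beta_0$ is affine in these two variables, with coefficients that are bounded and Lipschitz in $\wh\pi_1$ on $\cE$. It returns $\beta_0$ at $(\alpha_0^\T\beta,\alpha_1^\T\beta,\pi_1)$. Hence, after we include the hold-out event in $\cE$, the error $\wt\beta_0-\beta_0$ obeys the first bound in \eqref{eq_gls}. Lemma \ref{lem_risk}(b) gives the first claim.

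For the second claim, \eqref{eq_gls} shows that $\|b-\beta\|=o_\PP(1)$. Thus $s=1+o_\PP(1)$ in Lemma \ref{lem_risk}, and by \eqref{eq_ridge},
\[
s^2Q\ge\|\theta\|^2\ge(\bv-\wt\bZ b)^\T\bN^{-1}(\bv-\wt\bZ b)=(1+o_\PP(1))\,\EE[e_1^2]\,\frac np .
\]
Apply the expansion in Lemma \ref{lem_risk}(a) if $Q\le\sqrt{n/p}$, and the bound $\cR(g)\ge c(Q\wedge1)$ otherwise. \qed

\section{Auxiliary lemmas}\label{sec_aux}

We use two standard inequalities. Each holds with probability at least $1-2e^{-x}$, and its constant depends only on the sub-Gaussian parameter. If $M\in\RR^{N\times d}$ has independent, centered, isotropic sub-Gaussian rows and $d+x\le N$, then \citep[Theorem 4.6.1]{Ver}
\begin{equation}\label{eq_cov}
\|M^\T M/N-\bI_d\|\le C\sqrt{(d+x)/N}.
\end{equation}
If $V$ has independent, centered sub-Gaussian entries of unit variance, then the Hanson--Wright inequality \citep{RV} states that
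\begin{equation}\label{eq_HW}
|V^\T\sw V-\tr(\sw)|\le C(\|\sw\|_F\sqrt x+\|\sw\|x).
\end{equation}

\begin{lemma}\label{lem_event}
Under \eqref{assump} and $\|\sw\|=1$, the events $\cE_W$ and $\cE_Z$ have probability at least $1-C/n$ for a suitable choice of their constants.
\end{lemma}

\begin{proof}
For a unit vector $u\in\RR^n$, we have $\bW^\T u=\sw^{1/2}\sum_iu_iV_i$, and $\sum_iu_iV_i$ satisfies the assumptions of \eqref{eq_HW}. Take $x=4n$, use $\|\sw\|_F^2\le r$, and apply a union bound over a $1/4$-net of size $9^n$. This gives $\|\bW\bW^\T-r\bI_n\|\lesssim\sqrt{nr}$ with probability at least $1-2e^{-n}$. For unit vectors $u,u'$, the variable $u^\T\bW u'$ is $\sigma$-sub-Gaussian. Nets of the unit spheres of $\RR^n$ and of the range of $A$ give $\|\bW P_A\|\lesssim\sqrt n$ with the same probability. The variance of $\tr(\bW\bW^\T)$ is $O(nr)$, so $|\tr(\bW\bW^\T)-nr|\le n\sqrt r$ with probability at least $1-C/n$. Since $\bE=\bW\bW^\T-r\bI_n-\bW P_A\bW^\T$, these bounds give $\|\bE\|\lesssim\sqrt{nr}$ and $|\tr(\bE)|\lesssim n\sqrt r+nK\lesssim\eta n\sqrt{nr}$.

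The vector $Z$ is centered, isotropic and sub-Gaussian. The first part of $\cE_Z$ follows from \eqref{eq_cov} with $x=\log n$, a net argument for $\bZ^\T\one$, and Hoeffding's inequality. For the second part, \eqref{eq_ball} and Hoeffding's inequality give $\|(\bs\circ\bZ u)_+\|\ge2c_1\sqrt n$ with probability at least $1-e^{-c_2n}$, for each unit vector $u$. A $(c_1/2)$-net of the unit sphere has at most $e^{CK}=e^{o(n)}$ points, and $u\mapsto\|(\bs\circ\bZ u)_+\|$ is $2\sqrt n$-Lipschitz when $\|\bZ\|\le2\sqrt n$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem_bil}
Let $\phi\in\RR^n$ have entries $\phi_i=\phi(Z_i,Y_i)$ with finite fourth moment. For every deterministic $n\times n$ matrix $M$,
\[
\EE\big\|\bZ^\T M\phi-\tr(M)\,\EE[Z_1\phi_1]\big\|^2\lesssim nK\|M\|^2(\EE\phi_1^4)^{1/2}.
\]
\end{lemma}

\begin{proof}
Assume $\EE\phi_1^4=1$, and put $\phi_i'=\phi_i-\EE\phi_1$. The $j$th coordinate of the vector in question is
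\[
\EE[\phi_1]\sum_iZ_{ij}(M\one)_i+\sum_iM_{ii}\big(Z_{ij}\phi_i'-\EE[Z_{ij}\phi_i']\big)+\sum_{i\ne l}M_{il}Z_{ij}\phi_l' .
\]
The first two sums have independent centered terms, and their second moments are at most $\|M\one\|^2$ and $C\|M\|_F^2$. In the third sum, the term $(i,l)$ is correlated only with itself and with $(l,i)$, so its second moment is at most $C\|M\|_F^2$. Each bound is at most $Cn\|M\|^2$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem_cone}
Let $P$ be an orthogonal projection and let $\bs\in\{-1,1\}^n$. Suppose that $\|(\bs\circ x)_+\|\ge c_0\|x\|$ on the range of $P$, for some $c_0>0$. Then for every $z$ in this range there is a vector $q$ with $\bs\circ q\ge0$, $Pq=z$ and $\|q\|\le\|z\|/c_0$.
\end{lemma}

\begin{proof}
The function $x\mapsto\|(\bs\circ x)_+\|^2/2-z^\T x$ is differentiable and coercive on the range of $P$. Let $x$ minimize it there, and put $q=\bs\circ(\bs\circ x)_+$. The first-order condition is $Pq=z$. Hence $\|q\|^2=q^\T x=z^\T x\le\|z\|\,\|q\|/c_0$.
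\end{proof}

\end{document}
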